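\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bbm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cs}{\mathcal S}
\newcommand{\cn}{\mathcal N}
\newcommand{\ci}{\mathcal I}
\newcommand{\co}{\mathcal O}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fS}{\mathfrak S}
\newcommand{\eins}{\mathbbm 1}
\newcommand{\pr}{\mathbb P}

\begin{document}
\title{Hypothesis Testing along the Modular Flow -\\ What an Optimal Quantum Test Cannot Learn, and the Price of Learning It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A measurement that is optimal in quantum Stein's lemma can reveal more about the null hypothesis than the test requires. We determine how much, for finite-dimensional systems and a nonsingular alternative $\sigma$. No optimal test for $\rho$ against $\sigma$ rejects a neighbourhood of any of the states $\rho_t=\sigma^{it}\rho\sigma^{-it}$ with exponentially small error. Every closed set that avoids the closure of this orbit can be rejected in this way.

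We then compute the price of removing the ambiguity. Suppose that a test on $n$ copies must also reject a closed set $\fA\not\ni\rho$ with error $e^{-m}$, where $\sqrt n\ll m\ll n$. The logarithm of the smallest type two error is then
\[
-nD(\rho\|\sigma)+m\int_{\{t:\,\rho_t\in\fA\}}\frac{\pi\,dt}{2\sinh^2(\pi t)}+o(m).
\]
The lower bound also holds when $m$ is proportional to $n$. In the range $\sqrt n\ll m\ll n$ we extend the formula to the quantum Sanov theorem and find the corresponding price of full tomography. The same weight function gives a remainder term in the data processing inequality for arbitrary channels, where it cannot be increased.
\end{abstract}

\section{Introduction}
In classical statistics one object, the type of the sample, serves all purposes at once. It gives an optimal test against every alternative, and it locates the true distribution with exponentially small probability of error. A quantum measurement must be chosen before the data are seen, and these purposes may compete. We identify exactly where they do, and we compute the rate at which one can be traded for the other.

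Quantum Stein's lemma \cite{hiai-petz,ogawa-nagaoka} states that a test which accepts $\rho^{\otimes n}$ with probability at least $1-\nu$ can accept $\sigma^{\otimes n}$ with probability as small as $e^{-nD(\rho\|\sigma)+o(n)}$, and no smaller. The correction is of order $\sqrt n$ \cite{tomamichel-hayashi,li}. The optimal measurement can be chosen independently of $\rho$ \cite{hayashi01}, and this gives the quantum Sanov theorem \cite{bjelakovic}. N\"otzel \cite{noetzel} built such a measurement from permutation invariant subspaces $V_{f,\lambda}$, labelled by a frequency and a Young frame, and observed that it also estimates the spectrum of $\rho$ and its diagonal in an eigenbasis of $\sigma$. That paper ends by asking whether a finer measurement reveals more. It suspects that some ambiguity always remains, and suggests that informational completeness might be bought by giving up optimality.

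Several results show that a conflict of some kind exists. Hayashi \cite{hayashi-fisher} found that the optimal large deviations of a quantum estimator depend on the notion of consistency that is imposed. Keyl's estimator \cite{keyl} has a rate function $\hat D$ that is in general smaller than $D$, and this rate is optimal under unitary covariance \cite{gmpw}. Hypothesis testing under the same symmetry is treated in \cite{hayashi-cheng}, and $\hat D$ governs the quantum types of \cite{grootveld} and the problems of \cite{hayashi-sanov,hayashi-fang}. Without symmetry, the Stein exponent against several alternatives is given by a regularized relative entropy \cite{bbh,lami}, and it can be strictly smaller than each of the individual exponents \cite{msw}. These results do not say which additional alternatives conflict with optimality against $\sigma$, nor what they cost.

Both questions are answered by the modular flow of $\sigma$. Let $\sigma$ be nonsingular and put
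\begin{equation}\label{eq:w}
\rho_t:=\sigma^{it}\rho\,\sigma^{-it},\qquad w(t):=\frac{\pi}{2\sinh^2(\pi t)}\qquad(t\in\mathbb R).
\end{equation}
For a set $\fA$ of states, let $\beta_{n,\nu}(\rho,\sigma\,|\,\fA,m)$ be the minimum of $\tr T\sigma^{\otimes n}$ over all $0\le T\le\eins$ such that
\[
\tr T\rho^{\otimes n}\ge1-\nu\qquad\text{and}\qquad\tr T\omega^{\otimes n}\le e^{-m}\quad\text{for all }\omega\in\fA .
\]
A short form of our main result reads as follows.

\begin{theorem}\label{thm:short}
Let $\rho,\sigma$ be states on $\mathbb C^d$ with $\sigma$ nonsingular, let $\fA$ be a closed set of states with $\rho\notin\fA$, and let $\nu\in(0,1)$. If $m=m_n$ satisfies $m/\sqrt n\to\infty$ and $m/n\to0$, then
\[
\log\beta_{n,\nu}(\rho,\sigma\,|\,\fA,m)=-nD(\rho\|\sigma)+m\int_{\{t:\,\rho_t\in\fA\}}w(t)\,dt+o(m).
\]
The inequality ``$\ge$'' holds without the assumption $m/n\to0$.
\end{theorem}

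\begin{remark}
The price depends only on the set of times at which the flow visits $\fA$. Since $w>0$, an optimal test cannot reject an open set that meets the orbit of $\rho$ with exponentially small error. This is obvious for measurements that commute with $\sigma^{\otimes n}$, such as that of \cite{noetzel}. The point is that optimality alone forces it, for tests without any symmetry.
\end{remark}

The idea behind the lower bound is that $\log\|T^{1/2}(\sigma^z\rho^{1/2-z})^{\otimes n}\|_2^2$ is subharmonic in $z$. On the line $\re z=1/2$ it is bounded by the logarithm of the type two error. On the line $\re z=0$ it records how often the test accepts the states $\rho_t$. The weight $w$ is the limit of the rescaled Poisson kernel of the strip between these lines. This use of Hirschman's three lines theorem \cite{hirschman} is taken from work on recovery maps \cite{wilde,jrsww,sbt}. There the information comes from the far side of the strip, and the near side is estimated trivially. We use the near side.

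For the upper bound we group the copies into long blocks and measure a macroscopic observable very weakly on each block. We then apply the measurement of \cite{noetzel} to what remains. A second order calculation shows that the relative entropy lost in the first step is given by the same weight $w$.

\medskip\noindent\emph{Outline.} Section \ref{sec:notation} fixes notation and Section \ref{sec:prelim} collects preliminary facts. Section \ref{sec:results} states the results: a general converse, the exact description of the ambiguity, a Sanov theorem that contains Theorem \ref{thm:short}, the price of tomography, and the data processing inequality. The proofs are in Section \ref{sec:proofs}, and Section \ref{sec:example} treats a qubit.

\section{Notation}\label{sec:notation}
All Hilbert spaces are finite-dimensional and all logarithms are natural. The set of states on $\mathbb C^d$ is $\cs$. We write $S(\rho)=-\tr\rho\log\rho$ and $D(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)$, and use $D$ also for probability distributions. The Hilbert--Schmidt norm is $\|\cdot\|_2$. Complex powers of a singular state are taken on its support and are zero on its kernel, so that $\rho^0\le\eins$.

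A \emph{test} is an operator $0\le T\le\eins$. For a measurement on $n$ copies, $\pr_\omega$ and $\mathbb E_\omega$ denote probability and expectation when the input is $\omega^{\otimes n}$. A minimum over the empty set is $+\infty$.

Throughout, $\sigma=\sum_is_i|e_i\rangle\langle e_i|\in\cs$ is fixed and all $s_i$ are positive. The states $\rho_t$ and the weight $w$ are given by (\ref{eq:w}). The closure of $\{\rho_t:t\in\mathbb R\}$ is the \emph{modular orbit} $\co(\rho)$. It equals $\{U\rho U^*:U\in K\}$, where $K$ is the compact group obtained as the closure of $\{\sigma^{it}\}$.

\section{Definitions and preliminary results}\label{sec:prelim}
Integration by parts and the classical formula $\int_0^\infty\frac{\sin\alpha t}{e^{2\pi t}-1}dt=\frac14\coth\frac\alpha2-\frac1{2\alpha}$ give
\begin{equation}\label{eq:kappa}
\kappa(\alpha):=\int_{\mathbb R}w(t)(1-\cos\alpha t)\,dt=\frac\alpha2\coth\frac\alpha2-1 .
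\end{equation}
For a continuously differentiable map $g$ from the Hermitian matrices to $\mathbb R^r$ we define
\begin{equation}\label{eq:J}
J_g(\rho):=\frac12\int_{\mathbb R}w(t)\,|g(\rho_t)-g(\rho)|^2\,dt .
\end{equation}
We have $\|\rho_t-\rho\|_2\le C|t|$ uniformly in $\rho$, and $\int w(t)t^2dt<\infty$. Hence $J_g$ is finite and continuous on $\cs$. Moreover $J_{g_l}\to J_g$ uniformly on $\cs$ whenever the gradients of $g_l$ converge to that of $g$ uniformly on $\cs$.

We next recall the measurement of \cite{noetzel}. Let $\tau$ be a nonsingular state on $\mathbb C^q$ with eigenvalues $\tau_1,\dots,\tau_q$, and fix an eigenbasis. On $(\mathbb C^q)^{\otimes N}$, let $P_f$ project onto the span of the product basis vectors with frequency $f$. Let $P_\lambda$ project onto the isotypical subspace of the irreducible representation $F_\lambda$ of $S_N$. These projections commute, and the products $P_{f,\lambda}=P_fP_\lambda$ form a measurement. To its outcome we attach the number
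\begin{equation}\label{eq:Z}
Z(f,\lambda):=-\log\dim F_\lambda-\sum_if(i)\log\tau_i-q^2\log(N+1).
\end{equation}
The following is a form of the direct parts of \cite{hayashi01,noetzel}. We include a proof because we need the uniformity.

\begin{lemma}\label{lem:Z}
For all real $z$ we have $\pr_\tau[Z\ge z]\le e^{-z}$. For all states $\varrho$ on $\mathbb C^q$ and $0\le y\le N$,
\[
\pr_\varrho\big[Z<ND(\varrho\|\tau)-q^2\log(N+1)-y\big]\le2e^{-cy^2/N},
\]
where $c>0$ depends only on $q$ and on a positive lower bound for the $\tau_i$.
\end{lemma}

\begin{proof}
Let $m_\lambda$ be the multiplicity of $F_\lambda$. The commutant of $S_N$ has dimension $\sum_\lambda m_\lambda^2\le(N+1)^{q^2}$. Thus $\mathbb E_\tau e^Z=(N+1)^{-q^2}\sum_\lambda m_\lambda\le1$, and Markov's inequality gives the first claim.

Under $\varrho$, the quantity $-\sum_if(i)\log\tau_i$ is a sum of $N$ independent bounded variables with mean $-\tr\varrho\log\tau$. Hoeffding's inequality bounds the probability that it falls $y/2$ below its mean.

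It remains to bound the probability that $\log\dim F_\lambda\ge NS(\varrho)+y/2$. On the range of $P_\lambda$ every eigenvalue of $\varrho^{\otimes N}$ has multiplicity at least $\dim F_\lambda$, so it is at most $1/\dim F_\lambda$. The probability in question is therefore at most that of $-\sum_{l=1}^N\log p(x_l)\ge NS(\varrho)+y/2$, where the $x_l$ are drawn independently from the spectrum $p$ of $\varrho$. For $0\le u\le1/2$ the second derivative of $\log\sum_xp(x)^{1-u}$ is at most $\sum_xp(x)^{1/2}\log^2p(x)$, which is bounded in terms of $q$. The Chernoff bound finishes the proof.
\end{proof}

Our converse bounds rest on the following standard fact. It is the majorization of a subharmonic function by the Poisson integral of its boundary values, which underlies Hirschman's theorem \cite{hirschman}.

\begin{lemma}\label{lem:strip}
Let $v$ be subharmonic on $\mathbb C$ and bounded above on the strip $0\le\re z\le1/2$. For $0<\theta<1$ and $s\in\mathbb R$,
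\[
v(\theta/2+is)\le\int_{\mathbb R}p_\theta(t-s)\,v(it)\,dt+\theta\sup_tv(1/2+it),\qquad
p_\theta(t):=\frac{\sin\pi\theta}{\cosh2\pi t-\cos\pi\theta}.
\]
\end{lemma}

Here $\int p_\theta=1-\theta$, and $p_\theta/\theta\to w$ locally uniformly on $\mathbb R\setminus\{0\}$ as $\theta\to0$. We apply the lemma to nonnegative combinations of functions $\log\sum_j|\phi_j|^2$, where the finitely many $\phi_j$ are entire and bounded on vertical strips.

Finally we recall Keyl's rate function \cite{keyl}. Let $\tau$ be a state on $\mathbb C^q$ with eigenvalues $p_1\ge\dots\ge p_q$, and set $p_{q+1}=0$. Write $\omega_{[k]}$ for the upper left $k\times k$ block of a state $\omega$ in a corresponding eigenbasis of $\tau$. Then
\[
\hat D(\tau\|\omega):=-S(\tau)-\sum_{k:\,p_k>p_{k+1}}(p_k-p_{k+1})\log\det\omega_{[k]} .
\]
This does not depend on the choice of eigenbasis, and it is invariant under joint unitary conjugation. Hadamard's inequality $\det\omega_{[k]}\le\prod_{j\le k}\omega_{jj}$ gives, for every eigenbasis of $\tau$,
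\begin{equation}\label{eq:hadamard}
\hat D(\tau\|\omega)\ge\sum_jp_j\log\frac{p_j}{\omega_{jj}}\ge0 .
\end{equation}

\section{Main Results}\label{sec:results}
We begin with the converse. It strengthens the strong converse of Stein's lemma by a nonnegative term.

\begin{theorem}\label{thm:converse}
Let $\rho\in\cs$, and let $T_n$ be tests on $n$ copies with $\liminf_n\tr T_n\rho^{\otimes n}>0$. Let $m=m_n$ satisfy $m/\sqrt n\to\infty$, and put
\[
E(t):=\liminf_{n\to\infty}-\frac1m\log\tr T_n\rho_t^{\otimes n}.
\]
Then
\[
\liminf_{n\to\infty}\frac1m\Big(\log\tr T_n\sigma^{\otimes n}+nD(\rho\|\sigma)\Big)\ge\int_{\mathbb R}w(t)E(t)\,dt .
\]
The same holds along any subsequence. In particular, for $m=n$,
\[
\limsup_{n\to\infty}\Big(-\frac1n\log\tr T_n\sigma^{\otimes n}\Big)+\int_{\mathbb R}w(t)E(t)\,dt\le D(\rho\|\sigma).
\]
\end{theorem}

We call a sequence of tests \emph{optimal for $\rho$} if $\liminf_n\tr T_n\rho^{\otimes n}>0$ and $\tr T_n\sigma^{\otimes n}\le e^{-nD(\rho\|\sigma)+o(n)}$. The next theorem says that the ambiguity of optimal tests, on the exponential scale, is exactly the modular orbit.

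\begin{theorem}\label{thm:ambiguity}
First, let $(T_n)$ be optimal for $\rho$. For every open set $\mathfrak U\subset\cs$ that meets $\co(\rho)$,
\[
\sup_{\omega\in\mathfrak U}\tr T_n\omega^{\otimes n}\ge e^{-o(n)}.
\]
If $\rho$ is nonsingular, then even $\inf_{\omega\in\co(\rho)}\tr T_n\omega^{\otimes n}\ge e^{-o(n)}$.

Second, there is a sequence of permutation invariant POVMs, depending only on $\sigma$, with the following property. For every $\rho$ there are sets of outcomes $B_n$ such that $\pr_\rho(B_n)\to1$ and $\pr_\sigma(B_n)\le e^{-nD(\rho\|\sigma)+o(n)}$, and such that
\[
\limsup_{n\to\infty}\frac1n\log\sup_{\omega\in\fA}\pr_\omega(B_n)<0
\]
for every closed $\fA\subset\cs$ disjoint from $\co(\rho)$.
\end{theorem}

\begin{remark}
Suppose that the numbers $\log(s_i/s_1)$, $i\ge2$, are linearly independent over $\mathbb Q$. By Kronecker's theorem $\co(\rho)$ then consists of all conjugates of $\rho$ by diagonal unitaries, and the POVM constructed below refines $\{P_{f,\lambda}\}$. The latter estimates $2(d-1)$ real parameters, while the space of orbits has dimension $d^2-d$. So for such $\sigma$ the measurement of \cite{noetzel} already finds all that an optimal measurement can find with exponential reliability when $d=2$, and it can be improved when $d\ge3$.

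For singular $\rho$ the open set is needed. A single state whose support does not contain that of $\rho$ can be excluded with certainty by spending $o(n)$ copies.
\end{remark}

We come to the price of removing the ambiguity. Let $\fS\subset\cs$ be nonempty and compact. Let $h:\cs\to[0,\infty)$ be upper semicontinuous and zero on a neighbourhood of $\fS$. Define $\beta_{n,\nu}(\fS,\sigma\,|\,mh)$ as the minimum of $\tr T\sigma^{\otimes n}$ over all tests with
\begin{align}
\tr T\rho^{\otimes n}&\ge1-\nu&&\text{for all }\rho\in\fS,\label{eq:typeone}\\
\tr T\omega^{\otimes n}&\le e^{-mh(\omega)}&&\text{for all }\omega\in\cs.\label{eq:side}
\end{align}
Let $D_*=\min_{\rho\in\fS}D(\rho\|\sigma)$, and let $\fS_*$ be the set of minimizers.

\begin{theorem}\label{thm:sanov}
If $\nu\in(0,1)$, $m/\sqrt n\to\infty$ and $m/n\to0$, then
\begin{equation}\label{eq:main}
\log\beta_{n,\nu}(\fS,\sigma\,|\,mh)=-nD_*+m\max_{\rho\in\fS_*}\int_{\mathbb R}w(t)h(\rho_t)\,dt+o(m).
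\end{equation}
The inequality ``$\ge$'' holds without the assumption $m/n\to0$.

Suppose in addition that $\fS$ is the convex hull of a finite set $\fS'$ and that $m/\sqrt{n\log n}\to\infty$. Then (\ref{eq:main}) also holds for the arbitrarily varying source, that is, when (\ref{eq:typeone}) is imposed on all products of $n$ states from $\fS'$.
\end{theorem}

Theorem \ref{thm:short} is the case where $\fS=\{\rho\}$ and $h$ is the indicator function of $\fA$.

\begin{remark}
Since the sequence $m_n$ is arbitrary within the stated range, a diagonal argument gives the slope in the linear regime. For $m=\varepsilon n$, both the lower and the upper limit of $\frac1n\log\beta_{n,\nu}$ equal $-D_*+\varepsilon\max_{\fS_*}\int w(t)h(\rho_t)dt+o(\varepsilon)$ as $\varepsilon\to0$. We do not claim equality for a fixed $\varepsilon>0$.
\end{remark}

The next result concerns informationally complete measurements. Consider a sequence of measurements whose outcome includes an estimate $\hat\rho\in\cs$. We say that it \emph{has accuracy $m$} if, for all $\omega\in\cs$ and $\varepsilon>0$,
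\[
\limsup_{n\to\infty}\frac1m\log\pr_\omega\big[\|\hat\rho-\omega\|_2\ge\varepsilon\big]\le-\frac{\varepsilon^2}2 .
\]
Put
\[
C_\sigma(\rho):=\sum_{i,j}|\langle e_i,\rho e_j\rangle|^2\,\kappa\big(\log(s_i/s_j)\big).
\]

\begin{theorem}\label{thm:tomography}
Let $m/\sqrt n\to\infty$ and $m/n\to0$. If a sequence of measurements has accuracy $m$, then for every $\rho$ and all sets of outcomes $B_n$ with $\liminf_n\pr_\rho(B_n)>0$,
\[
\log\pr_\sigma(B_n)\ge-nD(\rho\|\sigma)+m\,C_\sigma(\rho)-o(m).
\]
Conversely, for every $\xi>0$ there is one sequence of measurements of accuracy $m$ such that every $\rho$ has sets of outcomes $B_n$ with $\pr_\rho(B_n)\to1$ and
\[
\log\pr_\sigma(B_n)\le-nD(\rho\|\sigma)+m\,\big(C_\sigma(\rho)+\xi\big).
\]
\end{theorem}

Our last result is a single-copy version of the converse. For a channel $\cn$ we restrict the output space to the support of $\cn(\sigma)$ and write $\cn(\rho)_t:=\cn(\sigma)^{it}\cn(\rho)\cn(\sigma)^{-it}$. An \emph{instrument} is a channel of the form $\ci=\bigoplus_x\ci_x$ with completely positive maps $\ci_x$. Its outcome distribution is $\mu_\rho(x)=\tr\ci_x(\rho)$. Measurements are special cases.

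\begin{theorem}\label{thm:dpi}
For every channel $\cn$ and every $\rho\in\cs$,
\begin{equation}\label{eq:dpi}
D(\rho\|\sigma)-D(\cn(\rho)\|\cn(\sigma))\ge\int_{\mathbb R}w(t)\,\hat D\big(\cn(\rho)_t\,\big\|\,\cn(\rho_t)\big)\,dt .
\end{equation}
In particular, for every instrument $\ci$,
\begin{equation}\label{eq:instrument}
D(\rho\|\sigma)-D(\ci(\rho)\|\ci(\sigma))\ge\int_{\mathbb R}w(t)\,D(\mu_\rho\|\mu_{\rho_t})\,dt .
\end{equation}
If a measurable function $w'\ge w$ can replace $w$ in either inequality, for all dimensions, states and maps, then $w'=w$ almost everywhere.
\end{theorem}

\begin{remark}
It follows from Petz's theorem \cite{petz} that a channel which loses no relative entropy maps $\rho_t$ to $\cn(\rho)_t$. Stability estimates for Petz's theorem appear in \cite{carlen-vershynina,gao-wilde}. To our knowledge, the inequality (\ref{eq:dpi}) is new. If $\sigma$ is a Gibbs state, then $D(\rho\|\sigma)$ is a free energy and $t$ is time in thermal units, so (\ref{eq:instrument}) bounds the free energy destroyed by reading a clock. A different trade-off between clocks and work is given in \cite{kwon}.
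\end{remark}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Fix $n$ and a test $T$, and put $a(t)=\tr T\rho_t^{\otimes n}$ and $b=\tr T\sigma^{\otimes n}$. Assume $a(0)>0$, so that $b>0$. The function
\[
v(z):=\log\big\|T^{1/2}(\sigma^z\rho^{1/2-z})^{\otimes n}\big\|_2^2=\log\tr T\big(\sigma^z\rho^{1-2\re z}\sigma^{\bar z}\big)^{\otimes n}
\]
is subharmonic on $\mathbb C$ and bounded above on vertical strips. From $\rho^0\le\eins$ and $T\le\eins$ we get, for $0<\theta<1$,
\[
v(it)=\log a(t),\qquad v(1/2+it)\le\log b,\qquad v(-\theta/2+it)\le n\log\tr\rho^{1+\theta}\sigma^{-\theta}.
\]
We use Lemma \ref{lem:strip} twice. Applied to $v$, it gives
\[
v(\theta/2+is)\le\theta\log b+\int p_\theta(t-s)\log a(t)\,dt .
\]
Applied to $z\mapsto v(\theta/2-2\theta z)$ at $z=1/4$, where the kernel is $p_{1/2}(t)=1/\cosh2\pi t$, it gives
\[
2\log a(0)\le n\log\tr\rho^{1+\theta}\sigma^{-\theta}+\int\frac{v(\theta/2+i\theta s)}{\cosh\pi s}\,ds .
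\]
We insert the first bound into the second and use $\int ds/\cosh\pi s=1$. Since $\log a\le0$, the order of integration may be exchanged. The result is
\begin{equation}\label{eq:finite}
\log b\ge-\frac n\theta\log\tr\rho^{1+\theta}\sigma^{-\theta}+\frac2\theta\log a(0)+\int w_\theta(t)\log\frac1{a(t)}\,dt,
\end{equation}
where
\[
w_\theta(t):=\frac1\theta\int\frac{p_\theta(t-\theta s)}{\cosh\pi s}\,ds .
\]
By Fatou's lemma, $\liminf_{\theta\to0}w_\theta(t)\ge w(t)$ for $t\ne0$. By Taylor's theorem, $\theta^{-1}\log\tr\rho^{1+\theta}\sigma^{-\theta}=D(\rho\|\sigma)+O(\theta)$.

Now take $T=T_n$ and $\theta=n^{-1/2}$. The first two terms on the right of (\ref{eq:finite}) add up to $-nD(\rho\|\sigma)+O(\sqrt n)$. Divide by $m$ and apply Fatou's lemma to the nonnegative integrand in the third term. The argument works along any subsequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ambiguity}]
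\emph{The orbit cannot be rejected.} Suppose that $\sup_{\omega\in\mathfrak U}\tr T_n\omega^{\otimes n}\le e^{-cn}$ along a subsequence, for some $c>0$. With $m=n$ we then have $E(t)\ge c$ on the nonempty open set $\{t:\rho_t\in\mathfrak U\}$. Hence $\int wE>0$, and Theorem \ref{thm:converse} contradicts optimality.

Let $\rho$ be nonsingular, and suppose that $\tr T_n\omega_n^{\otimes n}\le e^{-2cn}$ along a subsequence, with $\omega_n\in\co(\rho)$. We may assume that $\omega_n\to\omega\in\co(\rho)$. As $\omega$ is nonsingular, it has a neighbourhood $\mathfrak U$ such that $\omega'\le e^c\omega_n$ for all $\omega'\in\mathfrak U$ and all large $n$. This returns us to the case just excluded.

\smallskip\noindent\emph{Everything else can be rejected.} Let $\{E_x\}$ be a finite informationally complete POVM on $\mathbb C^d$, and let $\pi(\omega)$ be its outcome distribution. For an empirical distribution $\zeta$, let $E_\zeta$ be the sum of $E_{x_1}\otimes\dots\otimes E_{x_n}$ over all words with that empirical distribution. Put
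\[
\bar E_\zeta:=\int_KU^{\otimes n}E_\zeta\,U^{*\otimes n}\,dU .
\]
These operators commute with $S_n$, and hence with every $P_\lambda$. They also commute with $\sigma^{\otimes n}$. We can therefore measure $\zeta$, $\lambda$ and the eigenvalue of $\sigma^{\otimes n}$ jointly. The last two determine the variable $Z$ of (\ref{eq:Z}) for $\tau=\sigma$. Let
\[
B_n:=\big\{Z\ge nD(\rho\|\sigma)-n^{2/3}\big\}\cap\big\{\operatorname{dist}\big(\zeta,\pi(\co(\rho))\big)\le n^{-1/3}\big\}.
\]
Under $\omega$, the variable $\zeta$ is distributed as the empirical distribution of $n$ samples from $\pi(U^*\omega U)$, with $U$ Haar distributed on $K$. Chebyshev's inequality and Lemma \ref{lem:Z} thus give $\pr_\rho(B_n)\to1$ and $\pr_\sigma(B_n)\le e^{-nD(\rho\|\sigma)+n^{2/3}}$.

If $\fA$ is closed and disjoint from $\co(\rho)$, then the compact set $\{U^*\omega U:U\in K,\ \omega\in\fA\}$ is disjoint from $\co(\rho)$ as well. Since $\pi$ is injective, the images of these two sets have positive distance. Hoeffding's inequality gives the last claim.
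\end{proof}

The remaining direct parts use one family of instruments. Let $g=(g_1,\dots,g_r)$ be a polynomial map from the Hermitian matrices to $\mathbb R^r$. Since states have unit trace, there are an integer $\ell$ and Hermitian operators $B_a$ on $\ell$ copies such that $g_a(\omega)=\tr B_a\omega^{\otimes\ell}$ on $\cs$. For $j\in\mathbb N$ we split $k=j\ell$ copies into $j$ groups, and let $A_a$ be the average of the operators $B_a$ acting on the individual groups. For $\eta>0$ with $\eta\max_a\|B_a\|\le1/2$, define
\begin{equation}\label{eq:I}
M_{a,\pm}:=\frac{\eins\pm\eta A_a}{2r},\qquad\ci(X):=\bigoplus_{x=(a,\pm)}M_x^{1/2}XM_x^{1/2}.
\end{equation}
On the input $\omega^{\otimes k}$, the outcome $(a,\pm)$ has probability $(1\pm\eta g_a(\omega))/2r$.

\begin{lemma}\label{lem:loss}
There are constants $C=C(g,\sigma)$ and $C_j=C_j(g,\sigma)$ such that, for all $\rho\in\cs$ and all sufficiently small $\eta$, depending on $j,g,\sigma$ only,
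\[
kD(\rho\|\sigma)-D\big(\ci(\rho^{\otimes k})\,\big\|\,\ci(\sigma^{\otimes k})\big)\le\frac{\eta^2}r\Big(J_g(\rho)+\frac Cj\Big)+C_j\eta^4 .
\]
\end{lemma}

\begin{proof}
Write $R=\rho^{\otimes k}$ and $\Sigma=\sigma^{\otimes k}$. Constants in $O(\eta^4)$ may depend on $j$, but not on $\rho$.

\smallskip\noindent\emph{The entropy.} The operators $M_x^{1/2}RM_x^{1/2}$ and $R^{1/2}M_xR^{1/2}$ have the same spectrum, and the latter sum to $R$. By concavity, $S(\ci(R))$ is at most $S(R)$ plus the entropy of the outcome. (This is the inequality of Lindblad and Ozawa \cite{lindblad,ozawa}.) Hence
\begin{equation}\label{eq:entropy}
S(\ci(R))\le S(R)+\log2r-\frac{\eta^2}{2r}\sum_ag_a(\rho)^2+O(\eta^4).
\end{equation}

\smallskip\noindent\emph{The logarithm of the reference state.} Fix $a$ and drop it from the notation. For $Q=\eins\pm\eta A$, the integral representation of the logarithm gives
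\[
Q^{1/2}\log\big(Q^{1/2}\Sigma Q^{1/2}\big)Q^{1/2}=\int_0^\infty\Big(\frac Q{1+s}-(\Sigma+sQ^{-1})^{-1}\Big)ds .
\]
The integrand is analytic in $\eta$ on a complex disc around $0$, and it is $O((1+s)^{-2})$ uniformly on that disc. We may therefore expand under the integral. Let $G_s=(\Sigma+s)^{-1}$. Averaging over the sign removes the odd orders and leaves $\log\Sigma+\eta^2L+O(\eta^4)$, where
\[
L=\int_0^\infty\big(sG_sA^2G_s-s^2G_sAG_sAG_s\big)\,ds=\int_0^\infty s\,G_sA\,\Sigma G_s\,AG_s\,ds .
\]
It follows that
\[
\tr\ci(R)\log\ci(\Sigma)=\tr R\log\Sigma-\log2r+\frac{\eta^2}r\sum_a\tr RL_a+O(\eta^4).
\]
Together with (\ref{eq:entropy}) this yields
\begin{equation}\label{eq:loss}
D(R\|\Sigma)-D(\ci(R)\|\ci(\Sigma))\le\frac{\eta^2}r\sum_a\Big(\tr RL_a-\frac12g_a(\rho)^2\Big)+O(\eta^4).
\end{equation}

\smallskip\noindent\emph{Long blocks.} Again we drop the index $a$. Decompose $B=\sum_\alpha B^{(\alpha)}$, where conjugation by $(\sigma^{it})^{\otimes\ell}$ multiplies $B^{(\alpha)}$ by $e^{i\alpha t}$. The sum is finite and does not depend on $j$. Let $A^{(\alpha)}$ be the average of $B^{(\alpha)}$ over the groups, and let $b_\alpha=\tr B^{(\alpha)}\rho^{\otimes\ell}$. Distinct groups are independent under $R$, so
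\[
\tr RA^{(\alpha)}A^{(\alpha')}=b_\alpha b_{\alpha'}+O(1/j)
\]
uniformly in $\rho$. Also $g(\rho_t)=\sum_\alpha b_\alpha e^{-i\alpha t}$.

A matrix element of $A^{(\alpha)}$ connects eigenvalues of $\Sigma$ whose ratio is $e^\alpha$. Rescaling $s$ by the middle eigenvalue in the formula for $L$, we obtain
\[
L=\sum_{\alpha,\alpha'}\Phi(\alpha,\alpha')A^{(\alpha)}A^{(\alpha')},\qquad
\Phi(\alpha,\alpha'):=\int_0^\infty\frac{s\,ds}{(e^\alpha+s)(1+s)(e^{-\alpha'}+s)} .
\]
With $x=e^\alpha$ and $y=e^{\alpha'}$, partial fractions give
\[
\Phi(\alpha,\alpha')=\frac1{xy-1}\Big(\frac{\alpha xy}{x-1}-\frac{\alpha'y}{y-1}\Big),
\]
where the degenerate cases are understood by continuity. Since $\alpha/(e^\alpha-1)=1+\kappa(\alpha)-\alpha/2$, we find
\begin{align*}
\Phi(\alpha,\alpha')+\Phi(\alpha',\alpha)&=\frac\alpha{x-1}+\frac{\alpha'}{y-1}-\frac{\alpha+\alpha'}{xy-1}\\
&=1+\kappa(\alpha)+\kappa(\alpha')-\kappa(\alpha+\alpha')\\
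&=1+\int w(t)\,(e^{-i\alpha t}-1)(e^{-i\alpha't}-1)\,dt .
\end{align*}
The last step uses (\ref{eq:kappa}) and the fact that $w$ is even. Multiplying by $b_\alpha b_{\alpha'}/2$ and summing gives
\[
\tr RL-\frac12g(\rho)^2=\frac12\int w(t)\,\big(g(\rho_t)-g(\rho)\big)^2dt+O(1/j).
\]
Insert this into (\ref{eq:loss}).
\end{proof}

\begin{lemma}\label{lem:measurement}
Let $g$ be a polynomial map to $\mathbb R^r$, let $\xi>0$, and suppose that $m/\sqrt n\to\infty$ and $m/n\to0$. For large $n$ there are measurements on $n$ copies, with outcomes $(\hat g,Z)\in\mathbb R^r\times\mathbb R$, and a constant $c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] $\pr_\sigma[Z\ge z]\le e^{-z}$ for all $z$.
\item[(b)] $\pr_\rho\big[Z<nD(\rho\|\sigma)-m(J_g(\rho)+\xi)\big]\le2e^{-cm^2/n}$ for all $\rho\in\cs$.
\item[(c)] $\frac1m\log\mathbb E_\omega e^{m\,u\cdot(\hat g-g(\omega))}\to|u|^2/2$, uniformly for $\omega\in\cs$ and $u$ in bounded subsets of $\mathbb R^r$.
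\end{enumerate}
\end{lemma}

\begin{proof}
Fix $j$ with $C/j\le\xi/4$ in Lemma \ref{lem:loss}, and put
\[
k=j\ell,\qquad N=\lfloor n/k\rfloor,\qquad\eta=\sqrt{rm/N}.
\]
Then $\eta\to0$. Apply the instrument (\ref{eq:I}) to each of $N$ blocks of $k$ copies, and discard the remaining copies. The state $\tau=\ci(\sigma^{\otimes k})$ acts on a space of fixed dimension $q=2rd^k$, and its eigenvalues are at least $(\min_is_i)^k/4r$. Choose an eigenbasis of $\tau$ that is adapted to the direct sum in (\ref{eq:I}). Measure $\{P_{f,\lambda}\}$ on the $N$ outputs, and let $Z$ be given by (\ref{eq:Z}). Statement (a) is then part of Lemma \ref{lem:Z}.

By Lemma \ref{lem:loss} and $N\eta^2/r=m$,
\[
ND\big(\ci(\rho^{\otimes k})\|\tau\big)\ge nD(\rho\|\sigma)-m\big(J_g(\rho)+\xi/4\big)-O(1)-O(m\eta^2)
\]
uniformly in $\rho$. The last two terms are $o(m)$, and so is $q^2\log(N+1)$. Lemma \ref{lem:Z} with $y=\xi m/2$ gives (b).

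The frequency $f$ determines the numbers $N_{a,\pm}$ of blocks with instrument outcome $(a,\pm)$, and these numbers are multinomially distributed. Put $\hat g_a=\frac r{\eta N}(N_{a,+}-N_{a,-})$. Since $mr/(\eta N)=\eta$,
\begin{align*}
\mathbb E_\omega e^{m\,u\cdot\hat g}&=\Big(\frac1r\sum_a\big(\cosh\eta u_a+\eta g_a(\omega)\sinh\eta u_a\big)\Big)^N\\
&=\Big(1+\frac mN\Big(\frac{|u|^2}2+u\cdot g(\omega)+O(\eta^2)\Big)\Big)^N .
\end{align*}
As $m/N\to0$, this proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sanov}]
Write $W(\rho)=\int w(t)h(\rho_t)dt$ for $\rho\in\fS$, and $W_*=\sup_{\fS_*}W$. The set $\supp h$, the closure of $\{h>0\}$, is compact and disjoint from $\fS$.

\smallskip\noindent\emph{Smoothing.} The upper semicontinuous function $\sqrt{2h}$ is the decreasing limit of smooth functions that are strictly larger than it. Multiply them by a fixed smooth cutoff with values in $[0,1]$ that equals $1$ on $\supp h$ and $0$ near $\fS$. We obtain smooth functions $\gamma_l\downarrow\sqrt{2h}$ that vanish near $\fS$ and satisfy $\gamma_l>\sqrt{2h}$ on $\supp h$. On $\fS$, the continuous functions $J_{\gamma_l}$ decrease to $W$. By compactness of $\fS_*$, the supremum $W_*$ is finite and attained, and $\max_{\fS_*}J_{\gamma_l}\to W_*$.

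\smallskip\noindent\emph{Proof of the lower bound.} Choose $\rho\in\fS_*$ with $W(\rho)=W_*$. Tests that satisfy (\ref{eq:typeone}) and (\ref{eq:side}) have $E(t)\ge h(\rho_t)$. Apply Theorem \ref{thm:converse} to the minimizing tests, along those $n$ for which they exist.

\smallskip\noindent\emph{Proof of the upper bound.} Let $\xi>0$, and fix $\gamma=\gamma_l$ with $\max_{\fS_*}J_\gamma\le W_*+\xi$. By semicontinuity there is $\delta>0$ with $\gamma\ge\sqrt{2h}+3\delta$ on $\supp h$. Approximating $\gamma$ in $C^1$, we find a real polynomial $g$ with $|g-\gamma|\le\delta/2$ and $J_g\le J_\gamma+\xi$ on $\cs$. Take the measurement of Lemma \ref{lem:measurement} for $g$ and $\xi$, and let $T_n$ be the test that accepts when
\[
\hat g\le\delta\qquad\text{and}\qquad Z\ge z_n:=\min_{\rho\in\fS}\big(nD(\rho\|\sigma)-m(J_g(\rho)+\xi)\big).
\]

On $\fS$ we have $g\le\delta/2$. By (b), (c) and the Chernoff bound,
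\begin{equation}\label{eq:alpha}
\sup_{\rho\in\fS}\tr(\eins-T_n)\rho^{\otimes n}\le2e^{-cm^2/n}+e^{-m(\delta^2/8-o(1))}.
\end{equation}
So (\ref{eq:typeone}) holds for large $n$.

On $\supp h$ we have $g-\delta\ge\sqrt{2h}+\delta$. By (c), uniformly on this set,
\[
\tr T_n\omega^{\otimes n}\le\exp\Big(-\frac m2\big(\sqrt{2h(\omega)}+\delta\big)^2+o(m)\Big).
\]
So (\ref{eq:side}) holds for large $n$, being trivial outside $\supp h$.

Finally, (a) gives $\log\tr T_n\sigma^{\otimes n}\le-z_n$. Since $n/m\to\infty$, and $J_g$ and $D(\cdot\|\sigma)$ are continuous on the compact set $\fS$,
\[
\frac{nD_*-z_n}m=\xi+\max_{\rho\in\fS}\Big(J_g(\rho)-\frac nm\big(D(\rho\|\sigma)-D_*\big)\Big)\longrightarrow\xi+\max_{\fS_*}J_g\le W_*+3\xi .
\]
As $\xi$ was arbitrary, (\ref{eq:main}) follows.

\smallskip\noindent\emph{The arbitrarily varying source.} For $\rho\in\fS$, the state $\rho^{\otimes n}$ is a mixture of products of states from $\fS'$. The lower bound therefore carries over.

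For the upper bound we use Ahlswede's robustification \cite{ahlswede}, as in \cite{noetzel}. Let $\bar T_n$ be the average of $T_n$ over $S_n$. It has the same value as $T_n$ on every $\omega^{\otimes n}$. Let $\varrho$ be a product of $n$ states from $\fS'$, and let $\bar\rho\in\fS$ be the average of its factors. In the expansion of $\bar\rho^{\otimes n}$, the permutations of $\varrho$ have total weight at least $(n+1)^{-|\fS'|}$. Hence
\[
\tr(\eins-\bar T_n)\varrho\le(n+1)^{|\fS'|}\tr(\eins-T_n)\bar\rho^{\otimes n}.
\]
By (\ref{eq:alpha}) this tends to zero uniformly when $m^2/(n\log n)\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tomography}]
The matrix elements of $\rho_t$ are $(s_i/s_j)^{it}\langle e_i,\rho e_j\rangle$. By (\ref{eq:kappa}),
\begin{equation}\label{eq:C}
\frac12\int w(t)\,\|\rho_t-\rho\|_2^2\,dt=C_\sigma(\rho).
\end{equation}

\smallskip\noindent\emph{Proof of the lower bound.} For $\delta>0$, let $T_n$ be the test that accepts on $B_n\cap\{\|\hat\rho-\rho\|_2<\delta\}$. Accuracy $m$ implies $\liminf_n\tr T_n\rho^{\otimes n}>0$. It also implies $E(t)\ge\frac12(\|\rho_t-\rho\|_2-\delta)^2$ whenever $\|\rho_t-\rho\|_2>\delta$. Apply Theorem \ref{thm:converse}, let $\delta\to0$, and use monotone convergence and (\ref{eq:C}).

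\smallskip\noindent\emph{Proof of the upper bound.} Let $g$ be the coordinate map for an orthonormal basis of the Hermitian matrices, so that $J_g=C_\sigma$ by (\ref{eq:C}). Take the measurement of Lemma \ref{lem:measurement}, and regard $\hat g$ as a Hermitian matrix. Let $\hat\rho$ be the state nearest to $\hat g$. Since $\cs$ is convex, $\|\hat\rho-\omega\|_2\le\|\hat g-\omega\|_2$ for all $\omega\in\cs$.

For $0<\delta<1$ there is a finite set of unit vectors such that every $y\in\mathbb R^{d^2}$ satisfies $u\cdot y\ge(1-\delta)|y|$ for one of them. The Chernoff bound from (c) and a union bound give
\[
\pr_\omega\big[\|\hat g-\omega\|_2\ge\varepsilon\big]\le e^{-m(1-\delta)^2\varepsilon^2/2+o(m)}.
\]
So the measurements have accuracy $m$. By (a) and (b), the sets $B_n=\{Z\ge nD(\rho\|\sigma)-m(C_\sigma(\rho)+\xi)\}$ have the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dpi}]
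\emph{Channels.} Let $V_1,V_2,\dots$ be finitely many Kraus operators of $\cn$. Let $\tau=\cn(\rho)$ have eigenvalues $p_1\ge p_2\ge\dots$, and use a corresponding eigenbasis for all matrices on the output space. Let $H(z)$ be the row of blocks $\cn(\sigma)^{-z}V_l\,\sigma^z\rho^{1/2-z}$. It is entire and bounded on vertical strips. Put
\[
\Omega(z):=H(z)H(z)^*=\cn(\sigma)^{-z}\,\cn\big(\sigma^z\rho^{1-2\re z}\sigma^{\bar z}\big)\,\cn(\sigma)^{-\bar z},
\]
\[
v(z):=\sum_{k:\,p_k>p_{k+1}}(p_k-p_{k+1})\log\det\Omega(z)_{[k]} .
\]
By the Cauchy--Binet formula, each determinant is a sum of squared moduli of minors of $H(z)$. So Lemma \ref{lem:strip} applies to $v$.

On $\re z=1/2$ we have $\Omega\le\eins$, and hence $v\le0$. On the imaginary axis, unitary invariance of $\hat D$ gives
\[
v(it)=-S(\tau)-\Delta(t),\qquad\Delta(t):=\hat D\big(\cn(\rho)_t\|\cn(\rho_t)\big)\ge0 .
\]
Also $\Omega(0)=\tau$, so that $v(0)=-S(\tau)$. Lemma \ref{lem:strip} now reads
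\begin{equation}\label{eq:quotient}
\frac{v(\theta/2)-v(0)}\theta\le S(\tau)-\int\frac{p_\theta(t)}\theta\,\Delta(t)\,dt .
\end{equation}

Let $\Omega'$ be the derivative of $\Omega(\theta/2)$ at $\theta=0$. The blocks $\tau_{[k]}$ that occur in $v$ are diagonal and invertible, so the left side of (\ref{eq:quotient}) converges to
\[
\sum_{k:\,p_k>p_{k+1}}(p_k-p_{k+1})\sum_{i\le k}\frac{\Omega'_{ii}}{p_i}=\sum_{i:\,p_i>0}\Omega'_{ii}.
\]
If $p_i=0$, the nonnegative function $\theta\mapsto\Omega(\theta/2)_{ii}$ has a zero at the interior point $\theta=0$, and so $\Omega'_{ii}=0$. The limit therefore equals
\[
\tr\Omega'=-\tr\tau\log\cn(\sigma)-D(\rho\|\sigma).
\]
Fatou's lemma in (\ref{eq:quotient}) gives $\int w\Delta\le D(\rho\|\sigma)+S(\tau)+\tr\tau\log\cn(\sigma)$, which is (\ref{eq:dpi}).

\smallskip\noindent\emph{Instruments.} The states $\ci(\rho)_t$ and $\ci(\rho_t)$ are block diagonal, with block traces $\mu_\rho$ and $\mu_{\rho_t}$. Use (\ref{eq:hadamard}) with an eigenbasis of $\ci(\rho)_t$ that is adapted to the blocks. Classical data processing then gives $\Delta(t)\ge D(\mu_\rho\|\mu_{\rho_t})$, and (\ref{eq:instrument}) follows.

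\smallskip\noindent\emph{The weight cannot be increased.} By the previous step it suffices to treat (\ref{eq:instrument}). Take a qubit with $[\rho,\sigma]\ne0$, and a real linear function $g$ for which $\phi(t):=g(\rho_t)-g(\rho)$ is not identically zero. Apply the inequality with weight $w'$ to $\rho^{\otimes k}$, $\sigma^{\otimes k}$ and the instrument (\ref{eq:I}) with $r=1$. By Pinsker's inequality, the relative entropy of the outcome distributions is at least $\eta^2\phi(t)^2/2$. Divide by $\eta^2$, use Lemma \ref{lem:loss}, and let first $\eta\to0$ and then $j\to\infty$. This gives $\int w'\phi^2\le\int w\phi^2<\infty$. The zeros of $\phi$ are isolated, so $w'=w$ almost everywhere.
\end{proof}

\section{Example}\label{sec:example}
We take $d=2$ and $\sigma=\operatorname{diag}(3/4,1/4)$, the alternative in the example of \cite{noetzel}, and describe states by their Bloch vectors $(x_1,x_2,x_3)$. The modular flow rotates the Bloch ball about the third axis with angular velocity $\log3$. The measurement $\{P_{f,\lambda}\}$ finds $x_3$ and the length of the Bloch vector. By Theorem \ref{thm:ambiguity}, no optimal measurement can find the azimuth with exponential reliability.

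Since $\kappa(\log3)=\log3-1$, tomography of accuracy $m$ has the price $mC_\sigma(\rho)$ with
\[
C_\sigma(\rho)=\frac{\log3-1}2\,(x_1^2+x_2^2)\approx0.049\,(x_1^2+x_2^2).
\]

Now let $\rho$ have Bloch vector $(x,0,0)$ with $0<x\le1$, and let $\fA$ be the half ball $\{x_1\le0\}$. Then $\rho_t\in\fA$ exactly when $\cos(t\log3)\le0$. As $-\frac12\coth\pi t$ is a primitive of $w$, Theorem \ref{thm:short} gives the price
\[
2m\sum_{l\ge0}\frac{(-1)^l}{e^{(2l+1)\pi^2/\log3}-1}\approx2.5\cdot10^{-4}\,m
\]
for $\sqrt n\ll m\ll n$, whatever the value of $x$.

For comparison, one could measure the first Pauli matrix on some of the copies and $\{P_{f,\lambda}\}$ on the others. The orbit of $\rho$ contains a state with $x_1=0$, so to leading order $m/D(\rho\|\eins/2)\ge m/\log2$ copies must be set aside. In the test against $\sigma$, each of them contributes $D(\rho\|\eins/2)$ instead of $D(\rho\|\sigma)=D(\rho\|\eins/2)+\frac12\log\frac43$. This scheme loses more than $0.2\,m$, about eight hundred times the optimum.

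\medskip\noindent\emph{Conclusion.} An ambiguity does remain in every optimal measurement, as was suspected in \cite{noetzel}. On the exponential scale it is exactly the modular orbit, and for $\sqrt n\ll m\ll n$ the price of removing it is given by the weight $w$.

Three matters are not settled here. For $m=\varepsilon n$ with fixed $\varepsilon$, our bounds agree only to first order in $\varepsilon$. For $m=O(\sqrt n)$, the price is no larger in order than the second order term of Stein's lemma, and our estimates do not separate the two. Finally, our measurements are POVMs, and we have not examined whether they can be replaced by decompositions into irreducible subspaces of the symmetric group.

\end{document}
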